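\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Rseq}{R_n^{\rm seq}}
\newcommand{\Rfix}{R_n^{\rm fix}}
\newcommand{\Runif}{R_n^{\rm unif}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\len}{len}

\title{Estimation error analysis of deep active learning on the variable exponent Besov space with an unknown smoothness function}
\author{Claude}
\date{Autonomous unpublished manuscript}

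\begin{document}
\maketitle

\begin{abstract}
When a regression function is rough only in a small part of its domain, one would like to collect the observations there. That part is unknown, and earlier gains from adaptive sampling relied on conditions that make roughness visible at coarse scales. We show that no such condition is needed under the $L_2$ loss. A single sequential procedure, built from penalized least squares fits of deep ReLU networks, satisfies an oracle inequality for every bounded target. In this inequality the size of each network is weighted by the volume of the region where it is used. We then determine, up to a logarithmic factor, the minimax rate of active regression on the variable exponent Besov class with an arbitrary smoothness function $s(x)$, continuous or not. The procedure attains this rate without knowing $s(x)$, and a learner who knows $s(x)$ cannot do better. For log-H\"older smoothness functions with doubling sublevel volumes, we obtain the rate up to constants. When the rough set has lower dimension, the gain over passive learning can be polynomial. The procedure also attains the optimal active rate for piecewise smooth functions, up to logarithms, with only a box-counting assumption on the discontinuities.
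\end{abstract}

\section{Introduction}

Much of the statistical theory of deep learning explains its success by adaptivity, the ability to spend parameters where the target is complicated. The usual setting is the regression problem
\[ Y_i=f^\circ(X_i)+\epsilon_i\qquad(i=1,\dots,n) \]
on $\Omega=[0,1]^d$. An estimator $\hat f$ is judged by the worst-case value of $\E\|\hat f-f^\circ\|_2^2$ over a function class. For independent inputs, deep ReLU networks are minimax optimal up to logarithms on H\"older classes \citep{SH} and Besov classes \citep{Suz}.

\citet{TS} asked how much is gained when the target is difficult only in a small region. They modeled this by a Besov space whose smoothness $s(x)$ is a continuous function of the location. They showed that the polynomial order of the error is governed by the minimum $s_0$ of $s(x)$. For $s(x)=s_0+\beta\|x-c\|_2^\alpha$ with unknown $c$ and small $\alpha$, they proved an improvement by a power of $\log n$. In their analysis the parameters move to the rough region, but the observations do not.

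In experiments, simulations and labeling tasks, the inputs can often be chosen. A learner who knows $s(x)$ would sample densely where it is small. It is not clear that a learner who does not know $s(x)$ can imitate this, because the target need not show its roughness at any scale coarser than the one that determines the error. Adaptive sampling does not help on H\"older classes \citep{CWN}. The known gains for general inhomogeneous targets exclude hidden roughness by assumption: \citet{CWN} require boundaries without cusps, and \citet{Bull} requires a detectability condition.

We show that such assumptions are unnecessary for the $L_2$ loss. Let $v_k(h)$ be the total volume of the dyadic cubes of side $2^{-k}$ that meet $\{x:s(x)<h\}$, and let $p$ be the integrability index. Up to a logarithmic factor, the minimax rate of active learning is
\begin{equation}\label{psi}
\psi_n=\sup_{k\ge0,\ h>s_0}\min\Big\{v_k(h),\ \ 2^{-2kh}v_k(h)^{1-2/p},\ \ \frac{2^{kd}v_k(h)^2}{n}\Big\},
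\end{equation}
whether or not $s(\cdot)$ is known. With uniform inputs, every estimator has worst-case error at least of order $\bar\psi_n$, defined by the same formula with the last entry replaced by $2^{kd}v_k(h)/n$. Table~\ref{tab} lists three consequences of our results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}\hline
Target & Uniform inputs (lower bound) & Active learning (this work)\\ \hline\hline
$s(x)=s_0+\beta\|x-c\|_2^\alpha$ &
$n^{-\frac{2s_0}{2s_0+d}}(\log n)^{-\frac{d(2s_0+d-2d/p)}{\alpha(2s_0+d)}}$ &
$n^{-\frac{2s_0}{2s_0+d}}(\log n)^{-\frac{d(4s_0+d-2d/p)}{\alpha(2s_0+d)}}$\\ \hline
$\dim\{s<h\}=D(h)$, $p=\infty$ &
$\sup_h n^{-\frac{2h+d-D(h)}{2h+d}}$ &
$n^{-1}+\sup_h n^{-\frac{2h+d-D(h)}{2h+D(h)}}$\\ \hline
Piecewise $C^s$ &
$n^{-\frac{2s}{2s+d}}+n^{-\frac1d}$ &
$n^{-\frac{2s}{2s+d}}+n^{-\frac1{d-1}}$\\ \hline
\end{tabular}
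\caption{Squared $L_2$ errors. The active rates are minimax up to constants in the first row, up to $n^{o(1)}$ in the second, and up to logarithms in the third. One procedure attains all of them.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove an oracle inequality for active regression that holds for every bounded target and every countable model (Theorem~\ref{oracle}). It compares the learner with an oracle that chooses both the approximating functions and the sampling design. The procedure also reports a valid bound on its own error.
\item We prove the lower bound $\psi_n$ for all sequential designs (Theorem~\ref{lower}), and we show that deep networks attain it up to a logarithmic factor for every $s(\cdot)$ (Theorem~\ref{general}). For a class of smoothness functions containing that of \citet{TS}, we remove the logarithmic factor by adding splines to the model (Theorem~\ref{exact}).
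\item We quantify the superiority to passive learning (Section~\ref{sup}). For example, when $p=\infty$, roughness confined to a set of dimension at most $d/2$ does not affect the polynomial order of the active rate.
\end{itemize}

\section{Mathematical preparations}

\subsection{Notation}
We write $|A|$ for Lebesgue measure, $\|\cdot\|_p$ for the $L_p(\Omega)$ or $\ell_p$ quasi-norm, and $\clip$ for truncation to $[-1,1]$. Logarithms are natural and $n\ge8$. We fix $0<p,q\le\infty$ and put $\nu=d(1/p-1/2)_+$. A \emph{smoothness function} is any function $s:\Omega\to\mathbb R$ with
\[ \nu<s_0:=\inf s\le s_1:=\sup s<\infty .\]
Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the function class, but not on $n$ or the target. A \emph{$k$-cube} is a closed dyadic subcube of $\Omega$ with side $2^{-k}$.

\subsection{Sequential design and minimax optimal rate}
The target is measurable with $\|f^\circ\|_\infty\le1$, and the $\epsilon_i$ are independent $N(0,1)$ variables. In a \emph{sequential design}, $X_i\in\Omega$ is a measurable function of the earlier observations and of independent randomization. An input may be queried repeatedly, with fresh noise each time. We define
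\[ \Rseq(\cF)=\inf\ \sup_{f^\circ\in\cF}\E\|\hat f-f^\circ\|_2^2, \]
where the infimum is over estimators and sequential designs with at most $n$ queries. We write $\Rfix$ when the design, possibly random, does not depend on the responses. We write $\Runif$ when the $X_i$ are independent and uniform.

\subsection{Cardinal B-splines}
Let $\mathcal N$ be the cardinal B-spline of degree $m\ge1$, supported on $[0,m+1]$. Let $\cI_k$ be the set of pairs $I=(k,j)$ with $j\in\{-m,\dots,2^k-1\}^d$. Put
\[ M_I(x)=\prod_{i=1}^d\mathcal N(2^kx_i-j_i),\qquad S_I=\Omega\cap\operatorname{supp}M_I . \]
The $M_I$ of each level form a nonnegative partition of unity on $\Omega$, and their spans increase with $k$. We use the following facts from \citet{DP}. For $g=\sum_{I\in\cI_k}a_IM_I$,
\begin{equation}\label{stab}
\|g\|_p\asymp2^{-kd/p}\|a\|_p,\qquad |a_I|\lesssim2^{kd/p}\|g\|_{L_p(S_I)} .
\end{equation}
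Every $f\in L_p(\Omega)$ has quasi-interpolants $T_kf\in\operatorname{span}\{M_I:I\in\cI_k\}$ such that, for each $k$-cube $Q$,
\begin{equation}\label{quasi}
\|f-T_kf\|_{L_p(Q)}\lesssim\inf_P\|f-P\|_{L_p(\tilde Q)} .
\end{equation}
Here $P$ ranges over polynomials of coordinate degree at most $m$, and $\tilde Q\subset\Omega$ is a cube containing $Q$ with side $\lesssim2^{-k}$.

For a union $G$ of $k$-cubes, let $G^+$ be the set of points of $\Omega$ within sup-distance $(m+1)2^{-k}$ of $G$. Then $|G^+|\lesssim|G|$. At any level $k'\ge k$, the supports that meet $G$ lie in $G^+$, and their number is $\lesssim|G|2^{k'd}$. The spline
\[ u_G=\sum_{I\in\cI_k:\ S_I\cap G^+\neq\emptyset}M_I \]
has $\lesssim2^{kd}|G|$ terms. For a constant $C_1=C_1(d,m)\ge1$ it satisfies
\begin{equation}\label{gate}
u_G\ge0,\qquad u_G=1\ \text{on }G^+,\qquad|\{u_G>0\}|\le C_1|G| .
\end{equation}

\subsection{Variable exponent Besov space}
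The function $s$ is \emph{log-H\"older} if $|s(x)-s(y)|\le c_{\log}/\log(e+\|x-y\|_2^{-1})$. For such $s$, let $r=\lfloor s_1\rfloor+1$. Let $\Delta_y^rf(x)$ be the $r$-th difference, set to zero if $x+ry\notin\Omega$. \citet{TS} define
\[ \omega^*(f,t)=\sup_{\|y\|_2\le t}\|t^{-s(\cdot)}\Delta^r_yf\|_p,\qquad
\|f\|_{B^{s(\cdot)}_{p,q}}=\|f\|_p+\Big(\int_0^1\omega^*(f,t)^q\frac{dt}t\Big)^{1/q}, \]
with a supremum when $q=\infty$. We write $\cU(s,p,q)$ for the set of $f$ with $\|f\|_{B^{s(\cdot)}_{p,q}}\le1$ and $\|f\|_\infty\le1$.

This norm cannot express roughness on a null set, such as a curve. We therefore use a description by coefficients, which makes sense for every smoothness function.

\begin{definition}
Fix $C_0>0$ and put $s_I=\inf_{S_I}s$. The class $\cF(s,p)$ consists of the functions $f=\sum_{k\ge0}\sum_{I\in\cI_k}a_IM_I$ with
\[ \|f\|_\infty\le1,\qquad\sup_k\big\|(2^{k(s_I-d/p)}a_I)_{I\in\cI_k}\big\|_p\le C_0 .\]
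\end{definition}

By (\ref{stab}) and H\"older's inequality, level $k$ of this series has $L_2$ norm $\lesssim2^{-k(s_0-\nu)}$. Hence the series converges in $L_2$. We fix $K=\lceil C\log n\rceil$, with $C$ so large that the levels above $K$ have total norm at most $1/n$.

\begin{lemma}\label{embed}
Let $s$ be log-H\"older and $m\ge r$.
\begin{enumerate}
\item[(i)] $\cU(s,p,q)\subset\cF(s,p)$ if $C_0$ is large enough.
\item[(ii)] For every $k$, $\ \|\sum_{I\in\cI_k}a_IM_I\|_{B^{s(\cdot)}_{p,q}}\lesssim\|(2^{k(s_I-d/p)}a_I)_{I\in\cI_k}\|_p$.
\end{enumerate}
The constants depend on $s$ only through $s_0$, $c_{\log}$, an upper bound for $s_1$ and, in (ii), a lower bound for $r-s_1$.
\end{lemma}
Decompositions of this kind are known; see \citet{Kem}. Appendix~\ref{A1} gives a proof for the present definitions.

\section{Lower bound of the estimation error}

We first record Assouad's lemma for sequential designs, in the form used by \citet{ACD}.

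\begin{lemma}\label{assouad}
Let $\phi_1,\dots,\phi_N$ satisfy $|\phi_i|\le1$ and $\|\phi_i\|_2^2\ge w$, and let the sets $\{\phi_i\ne0\}$ be disjoint. Put $f_\omega=a\sum_i\omega_i\phi_i$ for $\omega\in\{\pm1\}^N$ and $a>0$. Suppose that, under every $f_\omega$, a sequential design makes at most $n'$ queries in $\bigcup_i\{\phi_i\neq0\}$ on average. If $a^2\le N/(4n')$, then every estimator satisfies
\[ \max_\omega\E_\omega\|\hat f-f_\omega\|_2^2\ge Nwa^2/4 . \]
\end{lemma}
\begin{proof}
Let $\hat\omega_i$ be the sign of $\langle\hat f,\phi_i\rangle$. Each wrong sign contributes at least $a^2w$ to the loss. Let $n_i$ be the number of queries in $\{\phi_i\ne0\}$. By the chain rule, flipping $\omega_i$ changes the law of the data by at most $2a^2\E_\omega n_i$ in Kullback--Leibler divergence. By Pinsker's inequality, the total variation distance is at most $a(\E_\omega n_i)^{1/2}$. Its average over $i$ is at most $a(n'/N)^{1/2}\le1/2$. Hence the probability of a wrong sign, averaged over $i$ and $\omega$, is at least $1/4$.
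\end{proof}

For $h>s_0$, let $G_k(h)$ be the union of the $k$-cubes that meet $\{s<h\}$, so that $v_k(h)=|G_k(h)|$. The sets $G_k(h)$ decrease with $k$, and the number $2^{kd}v_k(h)$ of cubes is nondecreasing. Taking $k=0$ in (\ref{psi}) gives $\psi_n\ge1/n$.

\begin{theorem}\label{lower}
For every smoothness function,
\[ \Rseq(\cF(s,p))\gtrsim\psi_n,\qquad\Runif(\cF(s,p))\gtrsim\bar\psi_n . \]
If $s$ is log-H\"older, the same bounds hold for $\cU(s,p,q)$.
\end{theorem}
\begin{proof}
Fix $k$ and $h$, and write $v=v_k(h)$. Each cube $2^{-k}(j+[0,1]^d)$ meeting $\{s<h\}$ gives an index $I=(k,j)$ with $s_I<h$. Keep the most frequent residue class of $j$ modulo $m+1$. This leaves $N\asymp2^{kd}v$ B-splines that are nonzero on disjoint sets, each with $\|M_I\|_2^2\gtrsim2^{-kd}$. Take
\[ a^2=c\min\{1,\ 2^{-2kh}v^{-2/p},\ 2^{kd}v/n'\} \]
with a small constant $c$. Then every $f_\omega$ belongs to $\cF(s,p)$. In the log-H\"older case we take $m\ge r$, and $f_\omega\in\cU(s,p,q)$ by Lemma~\ref{embed}(ii). Lemma~\ref{assouad} gives a lower bound of order
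\begin{equation}\label{lowgen}
\min\{v,\ 2^{-2kh}v^{1-2/p},\ 2^{kd}v^2/n'\}.
\end{equation}
We may always take $n'=n$. For uniform inputs we may take $n'\asymp nv$.
\end{proof}

\begin{remark}
The design in Theorem~\ref{lower} may depend on $s(\cdot)$. If $s$ is continuous, then $v_k(h)\ge|\{s<h\}|>0$ for all $k$, so active learning cannot improve the exponent $2s_0/(2s_0+d)$. Polynomial gains require a discontinuous smoothness function.
\end{remark}

\section{Oracle inequality and estimation error of deep active learning}

\subsection{Oracle inequality}

A \emph{model} is a countable set $\cM$ of measurable functions $\Omega\to[-1,1]$ that contains $0$, together with lengths $\ell(g)$ satisfying $\sum_{g\in\cM}e^{-\ell(g)}\le1$. Only finitely many elements have length below a given bound, so all minima below are attained. Ties are broken by a fixed enumeration. An element $u\in\cM$ also serves as a \emph{gate}, which defers the set $A_u=\{u>1/2\}$ to a later stage. Put
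\[ \lambda=\lceil\log(6n^2)\rceil,\qquad J=\lceil\log_2n\rceil\le\lambda,\qquad\kappa(g,u)=\ell(g)+\lambda^2\ell(u)+\lambda^3 . \]

\paragraph{A round.} Its inputs are a stage $j$, a set $U$ with $0<|U|\le2^{-j}$, and an integer $1\le t\le n$.
\begin{enumerate}
\item Query $\lambda^2t$ independent uniform points of $U$, once each. For every gate $u$, let $\hat g_u$ minimize
\[ \sum_{i:\,X_i\notin A_u}(Y_i-g(X_i))^2+4\ell(g)\qquad\text{over }g\in\cM . \]
\item Draw new independent uniform points $Z_1,\dots,Z_t$ from $U$. Query $Z_i$ exactly $\lceil2\lambda t/i\rceil$ times, and let $\bar Y_i$ be the mean response. Put
\[ W_u=\#\Big\{i:\ Z_i\notin A_u,\ |\bar Y_i-\hat g_u(Z_i)|>2\sqrt{i/t}\Big\},\qquad
e(u)=\frac{18|U|}t\big(W_u+\ell(u)+\lambda+1\big). \]
\item Let $\hat u$ minimize $e(u)$ subject to $|A_u|\le2^{-j-1}$. Return $\hat u$, $\hat g=\hat g_{\hat u}$ and $\hat e=e(\hat u)$.
\end{enumerate}
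A round makes at most $\lambda^2t+3\lambda t(1+\log t)\le4\lambda^2t$ queries. We charge it $4\lambda^2t$.

\paragraph{An attempt with tolerance $\varepsilon$ and budget $N$.} Start from $U_0=\Omega$. At stage $j=0,\dots,J-1$, run rounds on $U_j$ with $t=1,2,4,\dots$ until
\begin{equation}\label{stop}
\hat e\le\varepsilon\lambda^2t/N .
\end{equation}
Then put $U_{j+1}=U_j\cap A_{\hat u}$, and use $\hat g$ as the estimate on $U_j\setminus U_{j+1}$. The attempt is \emph{completed} after stage $J-1$, or earlier if the remaining set is null. The estimate is $0$ on the remaining set. The attempt is \emph{abandoned} if the next round would bring its total charge above $N$.

\paragraph{The procedure.} Start with $\hat f=0$ and $\varepsilon_0=1$. For $\tau=1,\dots,T:=\lfloor\log_2n\rfloor-1$, make an attempt with tolerance $\varepsilon_{\tau-1}/2$ and budget $2^\tau$. If it is completed, replace $\hat f$ by its estimate and put $\varepsilon_\tau=\varepsilon_{\tau-1}/2$. Otherwise put $\varepsilon_\tau=\varepsilon_{\tau-1}$. Return $\hat f$ and $\hat\rho=(\varepsilon_T+1/n)^{1/2}$. At most $2^{T+1}\le n$ queries are made.

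\begin{theorem}\label{oracle}
Define
\[ \rho_n(f)=\sum_{j=0}^{J-1}\ \min_{\substack{g,u\in\cM\\|A_u|\le2^{-j-1}}}\left\{\|f-g\|_{L_2(\Omega\setminus A_u)}+\sqrt{\frac{2^{-j}\kappa(g,u)}n}\right\}. \]
There is an absolute constant $C$ such that, for every model and every target with $\|f^\circ\|_\infty\le1$, with probability at least $1-1/n$,
\[ \|\hat f-f^\circ\|_2\le\hat\rho\le C\rho_n(f^\circ). \]
In particular, $\E\|\hat f-f^\circ\|_2^2\le(C^2+4)\rho_n(f^\circ)^2$.
\end{theorem}

The proof rests on the following property of one round.

\begin{lemma}\label{round}
Fix $g,u\in\cM$ with $|A_u|\le2^{-j-1}$. For an absolute constant $C_2$, with probability at least $1-6te^{-\lambda}$,
\[ \|f^\circ-\hat g\|^2_{L_2(U\setminus A_{\hat u})}\le\hat e\le C_2\Big(\|f^\circ-g\|^2_{L_2(\Omega\setminus A_u)}+\frac{2^{-j}\kappa(g,u)}{\lambda^2t}\Big). \]
\end{lemma}
\begin{proof}
Write $E(g',u')=|U|^{-1}\|f^\circ-g'\|^2_{L_2(U\setminus A_{u'})}$.

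\emph{The fit.} For $g'\in\cM$, let $\Delta_i=(f^\circ-g')(X_i)\mathbf 1\{X_i\notin A_u\}$, and let $\xi(g')=\sum_i(\Delta_i^2+2\epsilon_i\Delta_i)$, summed over the sample of step 1. Then $\hat g_u$ minimizes $\xi/4+\ell$. Since $\Delta_i^2\le4$,
\[ \E[e^{-(\Delta_i^2+2\epsilon_i\Delta_i)/4}\mid X_i]=e^{-\Delta_i^2/8}\le1-\frac{\Delta_i^2}{12},\qquad
\E[e^{(\Delta_i^2+2\epsilon_i\Delta_i)/4}\mid X_i]=e^{3\Delta_i^2/8}\le1+\Delta_i^2 . \]
By Markov's inequality and a union bound, outside an event of probability $2e^{-\lambda}$,
\[ \frac{\lambda^2t}{12}E(g',u)\le\frac{\xi(g')}4+\ell(g')+\lambda\quad\text{for all }g',\qquad\frac{\xi(g)}4\le\lambda^2tE(g,u)+\lambda . \]
It follows that
\begin{equation}\label{fit}
E(\hat g_u,u)\le12E(g,u)+\frac{12(\ell(g)+2\lambda)}{\lambda^2t}.
\end{equation}

\emph{The validation.} Condition on step 1, and put $\delta_i=\sqrt{i/t}$. Outside an event of probability $2te^{-\lambda}$, we have $|\bar Y_i-f^\circ(Z_i)|\le\delta_i$ for all $i$. For a gate $u'$, let $D=|f^\circ-\hat g_{u'}|\mathbf 1_{\Omega\setminus A_{u'}}$. Then
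\[ W^-_{u'}:=\#\{i:D(Z_i)>3\delta_i\}\ \le\ W_{u'}\ \le\ W_{u'}^+:=\#\{i:D(Z_i)>\delta_i\}. \]
For $0\le x\le2$, at least $tx^2/9-1$ indices $i\le t$ satisfy $3\delta_i<x$, and at most $tx^2$ satisfy $\delta_i<x$. Since the $Z_i$ have the same law,
\[ \E W^-_{u'}\ge\tfrac t9E(\hat g_{u'},u')-1,\qquad\E W_{u'}^+\le tE(\hat g_{u'},u'). \]
A sum $W$ of independent Bernoulli variables satisfies $\E e^{-W}\le e^{-\E W/2}$ and $\E e^W\le e^{2\E W}$. So, outside a further event of probability $2e^{-\lambda}$,
\[ \E W_{u'}^-\le2(W_{u'}^-+\ell(u')+\lambda)\quad\text{for all }u',\qquad W_u^+\le2\E W_u^++\lambda . \]
The first inequality gives $|U|E(\hat g_{u'},u')\le e(u')$ for all $u'$, which proves the left-hand claim. The second gives
\[ \hat e\le e(u)\le36|U|E(\hat g_u,u)+\frac{18|U|}t(\ell(u)+2\lambda+1). \]
The right-hand claim follows from (\ref{fit}) and $|U|\le2^{-j}$. The excluded events have total probability at most $(2t+4)e^{-\lambda}$.
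\end{proof}

\begin{proof}[Proof of Theorem~\ref{oracle}]
Let $(g_j,u_j)$ attain the minima in $\rho_n(f^\circ)$. Put
\[ b_j=\|f^\circ-g_j\|^2_{L_2(\Omega\setminus A_{u_j})},\qquad c_j=2^{-j}\kappa(g_j,u_j),\qquad
\rho(N)=\sum_{j<J}\big(\sqrt{b_j}+\sqrt{c_j/N}\big). \]
Then $\rho(n)=\rho_n(f^\circ)$ and $\lambda^3/N\le\rho(N)^2\le2\rho(2N)^2$.

Apply Lemma~\ref{round} with $(g_j,u_j)$ to each round of stage $j$, conditionally on the past. The values of $t$ over all rounds sum to at most $n$. Hence the conclusion of the lemma holds in every round with probability at least $1-6ne^{-\lambda}\ge1-1/n$. We work on this event.

In a completed attempt, (\ref{stop}) and the budget imply that the accepted values $\hat e$ sum to at most $\varepsilon$. The remaining set has measure at most $2^{-J}\le1/n$. So the squared error of the attempt is at most $\varepsilon+1/n$. The initial estimate has squared error at most $\varepsilon_0$. Thus $\|\hat f-f^\circ\|_2\le\hat\rho$.

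Next consider an attempt with $\varepsilon\le1$. By Lemma~\ref{round}, condition (\ref{stop}) holds at stage $j$ as soon as
\[ \lambda^2t\ge n_j:=\frac{2C_2Nb_j}\varepsilon+\sqrt{\frac{2C_2Nc_j}\varepsilon}. \]
Every round proposed at stage $j$ therefore has $\lambda^2t\le\lambda^2+2n_j$. With $x=\rho(N)^2/\varepsilon$, the total charge of all proposed rounds is at most
\[ 8\sum_{j<J}(\lambda^2+2n_j)\le N\big(8x+32C_2x+16\sqrt{2C_2x}\big). \]
So there is an absolute constant $C_3\ge1$ such that the attempt is completed whenever $\varepsilon\ge C_3\rho(N)^2$.

We show by induction that $\varepsilon_\tau\le2C_3\rho(2^\tau)^2$. This holds for $\tau=0$. If attempt $\tau$ is completed, then $\varepsilon_\tau\le C_3\rho(2^{\tau-1})^2\le2C_3\rho(2^\tau)^2$. If it is abandoned, then its tolerance $\varepsilon_\tau/2$ is smaller than $C_3\rho(2^\tau)^2$. Since $2^T>n/4$, we obtain $\hat\rho^2\le(8C_3+1)\rho(n)^2$. The bound in expectation follows because the loss never exceeds $4$ and $\rho(n)^2\ge1/n$.
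\end{proof}

\begin{remark}
Suppose an oracle fits $\kappa_j$ parameters on a region of volume $2^{-j}$ from $n_j$ observations. Its total variance is of order $\sum_j2^{-j}\kappa_j/n_j$. The best allocation of $n$ observations \citep{Ney} reduces this to $(\sum_j\sqrt{2^{-j}\kappa_j})^2/n$, which is the variance part of $\rho_n^2$. Up to logarithms, the price of not knowing the regions is the length of their gates.
\end{remark}

\begin{remark}
Step 2 is what replaces detectability. To compare two gates one needs the absolute error of a fit, and an average of $N$ squared residuals measures it only to within $N^{-1/2}$. The graded repetitions measure it up to a constant factor and an additive term of order $(\log n)^3/N$, at whatever spatial scale the error occurs. For the same reason $\hat\rho$ is a valid confidence radius over all bounded functions. The lower bound $n^{-1/4}$ of \citet{Li} for such radii concerns one observation per design point and does not apply.
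\end{remark}

\subsection{Approximation by deep networks}

Let $\Phi(L,W,S,B)$ be the class of ReLU networks on $\Omega$ with depth $L$, width $W$, and at most $S$ nonzero parameters, each bounded by $B$. We use two results of \citet{SH} and \citet{Suz}, restated as Lemmas 4.1 and 4.2 in \citet{TS}.
\begin{itemize}
\item For $0<\delta\le1/2$, the spline $M_{(0,0)}$ is approximated within $\delta$, uniformly on $\mathbb R^d$, by a network of depth $\lesssim\log(1/\delta)$ whose width and weights are bounded in terms of $d$ and $m$.
\item For positive integers $L,W,S,B$, the logarithm of the $\delta$-covering number of $\Phi(L,W,S,B)$ in the supremum norm is $\lesssim SL\log(2WB/\delta)$.
\end{itemize}
For each $(L,W,S,B)$, take a smallest $1/n$-net of $\Phi(L,W,S,B)$ inside this class, add $0$, and clip. Give each member the length $\log(\text{size of this set})+2\log(3LWSB)$. The union $\cM_{\rm net}$ is a model, because $(\pi^2/6)^4<9$. A function with several descriptions receives its smallest length. This model depends only on $n$ and $d$.

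\begin{lemma}\label{net}
Let $g$ be a combination of at most $N$ B-splines, where $N\ge1$, with levels $O(\log n)$ and coefficients of size $n^{O(1)}$. Then some $\tilde g\in\cM_{\rm net}$ satisfies $\|\tilde g-\clip g\|_\infty\le2/n$ and $\ell(\tilde g)\lesssim N(\log n)^3$.
\end{lemma}
\begin{proof}
There are only $n^{O(1)}$ B-splines of these levels, so we may assume $N\le n^{O(1)}$. Approximate each one within $n^{-C}$, with $C$ large, and place the networks in parallel. The result is within $1/n$ of $g$ and has $L\lesssim\log n$, $W\lesssim N$, $S\lesssim N\log n$ and $B\le n^{O(1)}$. Now pass to the net.
\end{proof}

Apply Lemma~\ref{net} to a sum of splines $u_G$. By (\ref{gate}), we obtain a gate $u$ with
\begin{equation}\label{gate2}
\textstyle\bigcup G^+\subset A_u,\qquad|A_u|\le C_1\sum|G| .
\end{equation}

We also need a compression bound of the type proved by \citet{BM}. For $z\in\mathbb Z^D$ with $t$ nonzero entries, put
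\[ \len(z)=\log\binom Dt+\sum_{z_I\ne0}\log(4z_I^2). \]
Then $t\le\len(z)$ and $\sum_ze^{-\len(z)}\le D+1$.

\begin{lemma}\label{compress}
Let $s_0\le h\le s_1+1$, let $b,w>0$, and let $l\in\mathbb R$. For $k$ in a finite set of levels, let $\cJ_k\subset\cI_k$ have at most $w2^{kd}$ elements, and suppose that $\|(a_I)_{I\in\cJ_k}\|_p\le b2^{-k(h-d/p)}$. Let $\tau$ be within a factor two of $b2^{-l(h+d/2)}w^{-1/p}$. Let $z_I$ be $2^{-kd/2}a_I/\tau$, rounded toward zero. Then
\[ \Big\|\sum_k\sum_{I\in\cJ_k}(a_I-\tau2^{kd/2}z_I)M_I\Big\|_2\lesssim b2^{-lh}w^{\frac12-\frac1p},\qquad
\sum_k\len\big((z_I)_{I\in\cJ_k}\big)\lesssim w2^{ld}, \]
uniformly in $h,b,w,l$ and the sets $\cJ_k$.
\end{lemma}
The proof is in Appendix~\ref{A2}.

\subsection{Estimation error for an arbitrary smoothness function}

\begin{theorem}\label{general}
Run the procedure with $\cM_{\rm net}$. For every $0<p\le\infty$ and every smoothness function $s$,
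\[ \psi_n\lesssim\Rseq(\cF(s,p))\le\sup_{f^\circ\in\cF(s,p)}\E\|\hat f-f^\circ\|_2^2\lesssim\psi_n(\log n)^9 . \]
The constants depend on $s$ only through $s_0$ and $s_1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, put $h_i=s_0+i/\log n$ and $H=\lfloor(s_1-s_0)\log n\rfloor+1$. Split the indices of level $k\le K$ into the classes
\begin{equation}\label{classes}
\cI_k^i=\{I\in\cI_k:h_{i-1}\le s_I<h_i\},\qquad i=1,\dots,H .
\end{equation}
The supports in class $i$ meet $\{s<h_i\}$. Since $k\lesssim\log n$, the coefficients of $f^\circ$ satisfy $\|(a_I)_{I\in\cI_k^i}\|_p\lesssim2^{-k(h_i-d/p)}$.

Fix a stage $j$ and put $\mu=2^{-j}$. For each $i$, write $v_k=v_k(h_i)$, and let $l$ be the first level at which one of the following holds:
\[ \text{(a) }2C_1Hv_l\le\mu,\qquad\text{(b) }v_l\le\psi_n,\qquad\text{(c) }2^{-2lh_i}v_l^{1-2/p}\le\psi_n,\qquad\text{(d) }l=K . \]
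Assign $i$ to one case that holds at this level. Let $G_i=G_l(h_i)$, which consists of $N_i=2^{ld}v_l$ cubes. We claim that
\begin{equation}\label{count}
\mu N_i\lesssim n\psi_n\log n .
\end{equation}
For $l=0$ this follows from $\psi_n\ge1/n$. For $l\ge1$, conditions (b) and (c) fail at level $l-1$, so (\ref{psi}) forces $2^{(l-1)d}v_{l-1}^2\le n\psi_n$. Condition (a) also fails there, so $\mu<2C_1Hv_{l-1}$. Since $v_l\le v_{l-1}$, the claim follows.

Keep all terms of class $i$ with level at most $l$. There are $\lesssim N_i\log n$ of them. The terms of class $i$ with $l<k\le K$ are supported in $G_i^+$, and there are $\lesssim v_l2^{kd}$ of them at level $k$. In cases (a) and (b), discard these terms. In case (c), apply Lemma~\ref{compress} with $h=h_i$, $b\asymp1$ and $w\asymp v_l$. This replaces them by $\lesssim N_i$ terms, with $L_2$ error $\lesssim\sqrt{\psi_n}$. In case (d) there are no such terms.

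Let $g$ be the network that Lemma~\ref{net} assigns to the resulting sum over all classes. Let $u$ be the gate (\ref{gate2}) for the sets $G_i$ of case (a). Then $|A_u|\le\mu/2$.

The sets $G_i^+$ of case (b) have total measure $\lesssim H\psi_n$, and $|f^\circ-g|\le2$ on them. Outside these sets and $A_u$, all discarded terms vanish, and clipping does not increase the error. Hence
\[ \|f^\circ-g\|_{L_2(\Omega\setminus A_u)}\lesssim\sqrt{\psi_n}\log n . \]
By Lemma~\ref{net} and (\ref{count}),
\[ \mu\kappa(g,u)\lesssim\mu(\log n)^5\sum_{i\le H}N_i\lesssim n\psi_n(\log n)^7 . \]
Summing over the $J$ stages gives $\rho_n(f^\circ)\lesssim\sqrt{\psi_n}(\log n)^{9/2}$, and Theorem~\ref{oracle} applies.
\end{proof}

\subsection{Exact rate for regular smoothness functions}

For the smoothness functions of \citet{TS}, the whole effect of localization is logarithmic, so the factor $(\log n)^9$ matters. It disappears if spline expansions are given sharper lengths.

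A \emph{block} is specified by a degree $m\ge1$, levels $0\le k_0\le k$, an integer $\sigma$, a union $G$ of $k_0$-cubes, and an integer vector $z$. The vector is indexed by the $D$ indices $I\in\cI_k$ whose supports meet $G$. The block represents $2^{\sigma+kd/2}\sum_Iz_IM_I$, and its length is
\begin{equation}\label{block}
3(m+k+|\sigma|+2^{k_0d})+\log(D+1)+\len(z).
\end{equation}
The sum of $e^{-\text{length}}$ over all blocks is below $1/2$. So the clipped nonempty finite sums of blocks, with their lengths added, form a model. Let $\cM_*$ be its union with $\cM_{\rm net}$, with all lengths increased by $\log2$. Every bound proved here for $\cM_{\rm net}$ remains valid for $\cM_*$.

\begin{theorem}\label{exact}
Let $s$ be log-H\"older, and suppose that $V(t)=|\{x:s(x)\le s_0+t\}|$ satisfies $V(2t)\le C_VV(t)$ for all $t>0$. Put
\[ \varphi_n=n^{-\frac{2s_0}{2s_0+d}}\ V\Big(\frac1{\log n}\Big)^{\frac{4s_0+d-2d/p}{2s_0+d}} . \]
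Then, for all $0<p,q\le\infty$, the procedure with $\cM_*$ satisfies
\[ \sup_{f^\circ\in\cU(s,p,q)}\E\|\hat f-f^\circ\|_2^2\asymp\Rseq(\cU(s,p,q))\asymp\varphi_n . \]
The constant in the upper bound depends on $s$ only through $s_0$, $c_{\log}$, $C_V$ and an upper bound for $s_1$.
\end{theorem}
The proof is in Appendix~\ref{A3}. The procedure uses none of $s(\cdot)$, $p$ and $q$, so knowing them is worth only a constant factor.

\section{Superiority to passive learning}\label{sup}

We begin with the class on which \citet{TS} compared deep learning with linear estimators. For $\alpha,\beta>0$, let
\[ \mathcal G=\bigcup_{c\in\Omega}\cU(s_0+\beta\|\cdot-c\|_2^\alpha,\,p,\,q). \]

\begin{corollary}\label{corG}
The procedure with $\cM_*$ attains
\[ \Rseq(\mathcal G)\asymp n^{-\frac{2s_0}{2s_0+d}}(\log n)^{-\frac{d(4s_0+d-2d/p)}{\alpha(2s_0+d)}},
\qquad\text{whereas}\qquad\Rfix(\mathcal G)\gtrsim(\log n)^{\frac{2s_0d}{\alpha(2s_0+d)}}\Rseq(\mathcal G). \]
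\end{corollary}
\begin{proof}
The log-H\"older constants are bounded and $V(t)\asymp\min\{1,t^{d/\alpha}\}$, uniformly in $c$. So the first claim follows from Theorem~\ref{exact}.

For the second, restrict $c$ to a fixed subcube on which $r-s_1$ is bounded away from zero. Put $v=(\log n)^{-d/\alpha}$ and $h=s_0+2/\log n$, and choose $k$ with $2^{k(2s_0+d)}\asymp nv^{-2/p}$. Then $v_k(h)\asymp v$. The functions in the proof of Theorem~\ref{lower} are supported within distance $\lesssim v^{1/d}$ of $c$. There are $\gtrsim1/v$ centers for which these neighborhoods are disjoint. A design that ignores the responses makes $n'\lesssim nv$ queries on average in one of them. For this center, (\ref{lowgen}) gives the claim.
\end{proof}

The next result gives polynomial gains. Say that $\{s<h\}$ has box dimension $D(h)$ if $k^{-1}\log_2(2^{kd}v_k(h))\to D(h)$.

\begin{corollary}\label{corD}
Let $p=\infty$, and suppose that $D(h)$ exists for every $h>s_0$. Put
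\[ \gamma=\min\Big\{1,\ \inf_{h>s_0}\frac{2h+d-D(h)}{2h+D(h)}\Big\},\qquad\bar\gamma=\inf_{h>s_0}\frac{2h+d-D(h)}{2h+d}. \]
Then the procedure with $\cM_{\rm net}$ attains $\Rseq(\cF(s,\infty))=n^{-\gamma+o(1)}$, whereas $\Runif(\cF(s,\infty))\ge n^{-\bar\gamma-o(1)}$.
\end{corollary}
\begin{proof}
The first entry in (\ref{psi}) is now redundant, and only levels $k\lesssim\log n$ matter. For fixed $h$, with $D=D(h)$, the other entries are $2^{-k(2h+d-D)}$ and $2^{k(2D-d)}/n$, up to factors $n^{o(1)}$. If $2D\le d$, the supremum over $k$ is $n^{-1+o(1)}$. Otherwise it is reached, up to $n^{o(1)}$, at $2^{k(2h+D)}\asymp n$.

Increasing $h$ by $\delta$ does not decrease $v_k(h)$, and it changes $2^{-2kh}$ by a factor $n^{O(\delta)}$. Values $h>s_1+1$ are dominated by $h=s_1+1$. So the supremum over $h$ can be computed on a finite grid of mesh $\delta$, and letting $\delta\to0$ gives $\psi_n=n^{-\gamma+o(1)}$. For $\bar\psi_n$, take $2^{k(2h+d)}\asymp n$. Now apply Theorems~\ref{lower} and~\ref{general}.
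\end{proof}

For example, let $d=2$, with $s=1/2$ on an unknown smooth curve and $s=9$ elsewhere. Uniform inputs cannot give an exponent better than $2/3$. The procedure attains the exponent $9/10$, as if the curve were absent.

Finally, let $d\ge2$ and let $s>0$ be a constant. Define $\mathcal P_s$ as the class of measurable $f$ with $|f|\le1$ for which some set $\Gamma\subset\Omega$ has the following two properties.
\begin{itemize}
\item For every $k$, the set $\Gamma$ meets at most $C_02^{k(d-1)}$ of the $k$-cubes.
\item On every cube $Q\subset\Omega$ disjoint from $\Gamma$, the function $f$ is uniformly within $C_0\operatorname{diam}(Q)^s$ of a polynomial of degree less than $s$.
\end{itemize}
Cusps, thin layers and arbitrarily many small components are allowed.

\begin{corollary}\label{corP}
Let $C_0$ be large enough in terms of $d$, and put $\chi_n=n^{-\frac{2s}{2s+d}}+n^{-\frac1{d-1}}$. The procedure with $\cM_{\rm net}$ satisfies
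\[ \chi_n\lesssim\Rseq(\mathcal P_s)\le\sup_{f^\circ\in\mathcal P_s}\E\|\hat f-f^\circ\|_2^2\lesssim\chi_n(\log n)^7, \]
whereas $\Runif(\mathcal P_s)\gtrsim n^{-\frac{2s}{2s+d}}+n^{-\frac1d}$.
\end{corollary}
The proof is in Appendix~\ref{A4}.

\section*{Related work}

The closest results are those of \citet{CWN} and \citet{Bull}. The former proved the lower bound $n^{-1/(d-1)}$ for piecewise constant functions and approached it by multistage sampling, under a condition that rules out cusps. They also anticipated the rate of Corollary~\ref{corP} for piecewise smooth functions. Earlier, \citet{Kor} treated a boundary given as the graph of a function. \citet{Bull} studied spatially varying smoothness in dimension one and obtained improved local rates for detectable functions. His loss is locally uniform, so a single hidden spike matters. Our results concern the $L_2$ loss and do not remove his condition in that setting. \citet{ZN} analyze active learning with networks for classification.

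For passive designs, adaptation to local regularity has been studied by \citet{RR} for Bayesian methods, and by \citet{LCL} and \citet{BS} for networks. \citet{GH} relate passive rates to a multifractal spectrum.

Several ingredients of our proofs are borrowed. Predicting on part of the domain and recursing on the rest is a device from active classification \citep{ZC,KLMZ}. Measuring many points coarsely and a few points precisely is Levin's work investment strategy, described by \citet{Gol}. Inequality (\ref{fit}) is a standard model selection bound \citep{BBM}. Our contribution is to combine these into an oracle inequality that needs only boundedness of the target, and to show that it matches the lower bound for a known smoothness function.

\section*{Conclusion}

Under the $L_2$ loss, an active learner does not need to know where the target is rough. One procedure matches the best sequential design for known $s(\cdot)$, up to a logarithmic factor in general and up to a constant in the regular log-H\"older case. The gain over passive learning is logarithmic for the class of \citet{TS}, and it can be polynomial when the rough set has lower dimension. The procedure uses repeated queries and exact minimization over the model, and we have not addressed its computational cost. We do not know whether a logarithmic factor is necessary in Theorem~\ref{general}.

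\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{embed}}\label{A1}
Log-H\"older continuity gives
\begin{equation}\label{lh}
t^{-s(x)}\asymp t^{-s(x')}\qquad\text{whenever }\|x-x'\|_2\lesssim t\le1 .
\end{equation}

(i) Let $f\in\cU(s,p,q)$. For $t\le t'\le2t$ we have $\omega^*(f,t)\le2^{s_1}\omega^*(f,t')$. Hence $\omega^*(f,t)\lesssim1$ for $t\le1/2$. For larger $t$, the same bound follows from $\|f\|_p\le1$.

Whitney's inequality with the averaged modulus of smoothness \citep{DP,DS} states that
\[ \inf_P\|f-P\|_{L_p(\tilde Q)}^p\lesssim\frac1{|\tilde Q|}\int_{\|y\|_2\le\operatorname{diam}\tilde Q}\int_{\tilde Q}|\Delta_y^rf(x)|^p\,dx\,dy, \]
with suprema when $p=\infty$. Insert this in (\ref{quasi}), use (\ref{lh}), and sum over the $k$-cubes. The cubes $\tilde Q$ have bounded overlap, so
\[ \|2^{ks(\cdot)}(f-T_kf)\|_p\lesssim\omega^*(f,C2^{-k})\lesssim1 . \]
Write $T_kf-T_{k-1}f=\sum_{I\in\cI_k}a_IM_I$, with $T_{-1}f=0$. The second part of (\ref{stab}) gives $\|(2^{k(s_I-d/p)}a_I)_{I\in\cI_k}\|_p\lesssim1$. The series converges to $f$ in $L_p$, so its $L_2$ limit is also $f$.

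(ii) Let $g=\sum_{I\in\cI_k}a_IM_I$, and let $A$ be the right-hand side of (ii). By (\ref{lh}) and the bounded overlap of the supports, $\|g\|_p\le\|2^{ks(\cdot)}g\|_p\lesssim A$.

Suppose $\|y\|_2\le t\le2^{-k}$. Since $m\ge r$, we have $|\Delta^r_yg(x)|\lesssim(2^kt)^r\sum|a_I|$, where the sum is over the boundedly many $I$ with $S_I$ within distance $r2^{-k}$ of $x$. Also $t^{-s(x)}\le2^{ks(x)}(2^kt)^{-s_1}$. Therefore $\omega^*(g,t)\lesssim(2^kt)^{r-s_1}A$.

Suppose $2^{-k}<t\le1$ and $\|y\|_2\le t$. Bound $|\Delta_y^rg(x)|$ by $2^r\sum_{i=0}^r|g(x+iy)|$, and use
\[ t^{-s(x)}\asymp t^{-s(x+iy)}\le2^{ks(x+iy)}(2^kt)^{-s_0}. \]
This gives $\omega^*(g,t)\lesssim(2^kt)^{-s_0}A$. For $t>1$ we have $\omega^*(g,t)\lesssim\|g\|_p$. Integrating in $t$, or taking the supremum, proves (ii). \qed

\subsection{Proof of Lemma~\ref{compress}}\label{A2}
Put $\bar p=\min\{p,2\}$, $D_k=w2^{kd}$ and $x_I=2^{-kd/2}a_I/\tau$. Let $\zeta=\bar p(h+d/2)-d=\bar p(h-\nu)$. This number is bounded away from $0$ and $\infty$. By H\"older's inequality,
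\[ E_k:=\sum_{I\in\cJ_k}|x_I|^{\bar p}\le D_k\Big(\frac{b2^{-k(h+d/2)}w^{-1/p}}\tau\Big)^{\bar p}\lesssim D_l2^{-(k-l)\zeta}. \]
We also have $D_k=D_l2^{(k-l)d}$.

Since $|x_I-z_I|\le\min\{1,|x_I|\}$, (\ref{stab}) shows that the error at level $k$ is $\lesssim\tau\min\{D_k,E_k\}^{1/2}$. Our bounds on this quantity decay geometrically on both sides of $l$. Their sum is $\lesssim\tau D_l^{1/2}$, which is the first claim.

Let $t\ge1$ be the number of nonzero $z_I$ at level $k$; a level with $t=0$ contributes nothing. Then $t\le\min\{D_k,E_k\}$. By Jensen's inequality, for any fixed $0<\gamma<1$,
\[ \len\big((z_I)_{I\in\cJ_k}\big)\le t\log\frac{4eD_k}t+\frac{2t}{\bar p}\log\frac{E_k}t\lesssim\min\{D_k,E_k\}^{1-\gamma}\max\{D_k,E_k\}^\gamma . \]
For $k\ge l$ this is $\lesssim D_l2^{-(k-l)((1-\gamma)\zeta-\gamma d)}$. For $k<l$ it is $\lesssim D_l2^{-(l-k)((1-\gamma)d-\gamma\zeta)}$. For small $\gamma$ the sum over $k$ is $\lesssim D_l$. \qed

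\subsection{Proof of Theorem~\ref{exact}}\label{A3}
We may assume that $n$ is large. Put $v=V(1/\log n)$. The doubling condition gives $\theta\ge1$ such that $V(at)\lesssim a^\theta V(t)$ for $a\ge1$. In particular, $v\gtrsim(\log n)^{-\theta}$. Choose an integer $l$ with $2^{l(2s_0+d)}\asymp nv^{-1-2/p}$. Then $l\asymp\log n$ and
\begin{equation}\label{bal}
2^{-2ls_0}v^{1-2/p}\asymp2^{ld}v^2/n\asymp\varphi_n .
\end{equation}
Put $k_0=\lceil l/2\rceil$, and take the constant in $K$ large enough that $K\ge l$. The oscillation of $s$ on any $k_0$-cube is $\lesssim1/\log n$.

\emph{Lower bound.} For $h=s_0+2/\log n$ we have $v\le v_l(h)\le V(C/\log n)\lesssim v$ and $2^{-lh}\asymp2^{-ls_0}$. Since $\varphi_n=o(v)$, (\ref{bal}) gives $\psi_n\gtrsim\varphi_n$. Theorem~\ref{lower} applies.

\emph{Upper bound.} By Lemma~\ref{embed}(i) and Theorem~\ref{oracle}, it suffices to show that $\rho_n(f^\circ)\lesssim\sqrt{\varphi_n}$ for $f^\circ\in\cF(s,p)$.

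Use the classes (\ref{classes}), and put $G_i=G_{k_0}(h_i)$. These sets increase with $i$, and $|G_i|\le V((i+C)/\log n)\lesssim i^\theta v$. For $k_0\le k\le K$, let $\cJ_k^i\supset\cI_k^i$ consist of all indices in $\cI_k$ whose supports meet $G_i$. Put $w_i=C'i^\theta v$, with $C'\ge1$ so large that
\[ C_1|G_i|\le w_i,\qquad\#\cJ_k^i\le w_i2^{kd}. \]
Extend the coefficients of class $i$ by zero to $\cJ_k^i$. Since $k\ge k_0\gtrsim\log n$, their $\ell_p$ norm is at most
\[ C_02^{-k(h_{i-1}-d/p)}\le b_i2^{-k(s_0-d/p)},\qquad b_i=Ce^{-ci}. \]

Fix a stage $j$, and put $\mu=2^{-j}$ and $y=\mu/v$. Let $i_0\ge0$ be the largest integer with $w_{i_0}\le\mu/2$. Then $i_0<H$, because $G_H=\Omega$. Let $u$ be the gate (\ref{gate2}) for $G_{i_0}$, or $u=0$ if $i_0=0$. Then $|A_u|\le\mu/2$. All terms with $i\le i_0$ and $k_0\le k\le K$ vanish outside $A_u$, and we discard them.

For each class $i>i_0$, apply Lemma~\ref{compress} to the levels $k_0\le k\le K$. Use $h=s_0$, $b=b_i$, $w=w_i$, a power of two $\tau$, and the real level $l_i$ defined by
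\[ 2^{l_id}=2^{ld}\,i^{-\theta-2}\min\{y^{-1/2},y^{-2}\}. \]
This gives one block for each pair $(i,k)$, with $|\sigma|\lesssim\log n$. Represent each level $k<k_0$ by a block whose set is the $0$-cube $\Omega$, with step $n^{-O(1)}$, so that these levels have total error at most $1/n$. Let $g\in\cM_*$ be the clipped sum of all these blocks.

By Lemma~\ref{compress} and (\ref{bal}),
\[ \|f^\circ-g\|_{L_2(\Omega\setminus A_u)}\lesssim\frac1n+\sum_{i>i_0}b_i2^{-l_is_0}w_i^{\frac12-\frac1p}
\lesssim\frac1n+\sqrt{\varphi_n}\,\max\{y^{1/2},y^2\}^{s_0/d}\sum_{i>i_0}i^Ce^{-ci}. \]
Since $i_0+1\gtrsim y^{1/\theta}$, this yields
\begin{equation}\label{biasj}
\|f^\circ-g\|_{L_2(\Omega\setminus A_u)}\lesssim n^{-1}+\sqrt{\varphi_n}\min\{y^{s_0/(2d)},\,y^{-1}\}.
\end{equation}

The terms $\len(z)$ of the compressed blocks sum to $\lesssim\sum_iw_i2^{l_id}\lesssim v2^{ld}\min\{y^{-1/2},y^{-2}\}$. There are $O((\log n)^2)$ blocks. The other terms in (\ref{block}), the levels below $k_0$, and $\lambda^2\ell(u)+\lambda^3$ together contribute $\lesssim2^{k_0d}(\log n)^5$ to $\kappa(g,u)$. This is $o(n\varphi_n)$, because $n\varphi_n\asymp2^{ld}v^2$ and $2^{ld/2}$ grows polynomially in $n$. Therefore
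\begin{equation}\label{varj}
\mu\kappa(g,u)/n\lesssim\varphi_n\big(\min\{y^{1/2},y^{-1}\}+2^{-j}\big).
\end{equation}
The values $y=2^{-j}/v$ form a geometric sequence. Summing (\ref{biasj}) and the square root of (\ref{varj}) over $j$ gives $\rho_n(f^\circ)\lesssim J/n+\sqrt{\varphi_n}\lesssim\sqrt{\varphi_n}$. \qed

\subsection{Proof of Corollary~\ref{corP}}\label{A4}
Take $m\ge\lceil s\rceil$. Choose levels $k_1,k_2$ with $2^{k_1(2s+d)}\asymp n$ and $2^{k_2(d-1)}\asymp n$.

\emph{Upper bound.} Write $T_kf^\circ-T_{k-1}f^\circ=\sum_{I\in\cI_k}a_IM_I$, with $T_{-1}f^\circ=0$. Call $I\in\cI_k$ \emph{singular} if $k=0$ or if $S_I$ is within distance $C2^{-k}$ of $\Gamma$, where $C$ is a large constant. Call it \emph{regular} otherwise. By (\ref{stab}) and (\ref{quasi}) with $p=\infty$, all coefficients are bounded, and the regular ones are $\lesssim2^{-ks}$. The series converges to $f^\circ$ almost everywhere, since the closure of $\Gamma$ is null.

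There are $\lesssim2^{k(d-1)}$ singular indices at level $k$. The singular terms of all levels above $k$ are supported in a union $G_k$ of $\lesssim2^{k(d-1)}$ of the $k$-cubes, so $|G_k|\lesssim2^{-k}$. Fix a constant $j_0$ such that $C_1|G_{j+j_0}|\le2^{-j-1}$ for all $j$.

At stage $j$, put $k=\min\{j+j_0,k_2\}$. Let $g$ be the network given by Lemma~\ref{net} for the regular terms up to level $k_1$ and the singular terms up to level $k$. If $k=j+j_0$, let $u$ be the gate for $G_k$. Otherwise let $u=0$, and bound the squared error on $G_{k_2}$ by $4|G_{k_2}|$. In both cases,
\[ \|f^\circ-g\|^2_{L_2(\Omega\setminus A_u)}\lesssim2^{-2k_1s}+2^{-k_2}\lesssim\chi_n . \]
Since $2^{-j}\lesssim2^{-k}$ and $k\le k_2$,
\[ \frac{2^{-j}\kappa(g,u)}n\lesssim(\log n)^5\,\frac{2^{k_1d}+2^{k(d-2)}}n\lesssim\chi_n(\log n)^5 . \]
Summing over the stages and applying Theorem~\ref{oracle} gives the upper bound.

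\emph{Lower bounds.} First apply Lemma~\ref{assouad} to $\asymp2^{k_1d}$ B-splines of level $k_1$ that are nonzero on disjoint sets, with $a=c2^{-k_1s}$. For small $c$, Taylor's formula shows that $f_\omega\in\mathcal P_s$ with $\Gamma=\emptyset$. This gives the lower bound $n^{-2s/(2s+d)}$ for every design.

Next apply the lemma, with $a=1$, to the indicators of the interiors of the $2^{k(d-1)}$ $k$-cubes along one face of $\Omega$. Let $\Gamma$ be the union of their boundaries. At each level $k'$ it meets at most $C(d)2^{k'(d-1)}$ cubes, so $f_\omega\in\mathcal P_s$. The lemma gives a lower bound of order $2^{-k}$ whenever $2^{k(d-1)}\ge4n'$. For sequential designs, $n'=n$ gives $n^{-1/(d-1)}$. For uniform inputs, $n'=n2^{-k}$ gives $n^{-1/d}$. \qed

\end{document}
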